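# A PTAS for Thresholding Bandits with Hidden Markov Priors of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bayesian thresholding bandit problem when the means of the $n$ arms are correlated through a hidden Markov random field. The states of the field cannot be queried, and they need not be identifiable from the arms. Suppose that the field has bounded treewidth and a bounded number of states, and that the means satisfy a margin condition at the threshold. For every budget $Q$ and fixed $\epsilon>0$, we compute in polynomial time a policy whose expected accuracy is within $\epsilon$ of that of the best fully adaptive policy. No decay of correlations is assumed. The scheme rests on a locality theorem: on a large subtree, a single policy does almost as well as every policy that is told the hidden boundary states. We also prove a converse. For planar fields with four states and $Q=n$, no efficient algorithm can guarantee accuracy $1/2+\delta$ even when $1-\delta$ is attainable, unless $\mathsf{NP}=\mathsf{RP}$. Under these assumptions, a minor-closed class of graphs therefore admits an approximation scheme exactly when its treewidth is bounded.

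## 1 Introduction

In the thresholding bandit problem, a learner spends $Q$ adaptive queries on $n$ Bernoulli arms and then decides which arms have mean above $1/2$. Chen et al. [2015] introduced the Bayesian version (BTBP) as a model of crowd labeling. Its Bellman equation has exponentially many states. Peng et al. [2020] gave a polynomial-time approximation scheme (PTAS) for independent arms and $Q\ge n$, with proofs written for uniform priors. A central step of their work is *partitioning*: the arms can be split into small groups that are handled separately.

In many labeling problems the arms are correlated. Consecutive video frames, positions along a genome, and related items in a taxonomy are commonly described by a latent Markov structure. A query then carries information about many arms. We ask whether partitioning, and with it a PTAS, survives in this setting.

If the Markov states could be observed, one could pay for the states on a small separator and be left with independent pieces. A hidden state, however, may be impossible to learn at any price. It may also be valuable, because it can tell the learner which arms to query. The answers can reveal further states, which point to further arms, and so on. A few missing bits could thus spoil the whole run. The difficulty is to bound the effect of these bits on the *decisions* of a policy with unlimited adaptivity.

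Our main result, Theorem 1, is a PTAS for hidden fields with bounded treewidth and a bounded number of states, under a margin condition. It covers hidden Markov chains and trees with arbitrary inhomogeneous interactions, including deterministic constraints. It works for every budget, and takes a linear number of arithmetic operations when $Q\ge n$. The policy even competes with a learner who is told, for free, the hidden states at a prescribed set of vertices of size a small constant times $Q$. The constants are very large, so the scheme is not a practical algorithm.

Separators usually extend approximation schemes from trees to planar graphs. Here they do not. Theorem 10 constructs planar fields in which the chain of pointers described above makes any constant advantage over random guessing intractable. Together, the two theorems classify all minor-closed graph classes, assuming $\mathsf{NP}\ne\mathsf{RP}$ (Corollary 11).

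**Related Works on Adaptive Sampling with Correlated Priors.** The closest work on graphical models is by Krause and Guestrin [2009]. They compute optimal adaptive plans for chains in which a selected variable is observed exactly, so that each observation cuts the chain. They also prove that exact optimization is $\mathsf{NP}^{\mathsf{PP}}$-hard on polytrees. Peyrard et al. [2013] study adaptive sampling in hidden Markov random fields through an exact method and heuristics. Golovin et al. [2010] give logarithmic guarantees for a different objective, the cost of identifying a hypothesis from noisy tests. To our knowledge, no approximation scheme has been published for the adaptive problem considered here, even for hidden Markov chains.

Putting a price on queries is standard for independent arms [Guha and Munagala, 2013]. Hu and Frazier [2016] use prices to bound the optimum in crowd labeling, and point out that their decomposition depends on independence. Our new ingredient is the locality theorem (Theorem 6), which makes such a decomposition nearly tight without independence. Other borrowed tools are credited where they are used.

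**Organisation.** Section 2 sets up the problem. Section 3 proves the locality theorem and derives the PTAS. Section 4 proves the planar lower bound, and Section 5 lists open questions.

## 2 Thresholding Bandits with a Hidden Markov Prior

The arms are the $n$ vertices of a graph $G$. A hidden vector $X\in[k]^n$ is drawn with
$$\Pr[X=x]\ \propto\ \prod_v\psi_v(x_v)\prod_{uv\in E(G)}\psi_{uv}(x_u,x_v).$$
The potentials $\psi$ take nonnegative rational values, and their product is not identically zero. Given $X$, the means $\theta_v\sim\mathcal D_{v,X_v}$ are independent. Each $\mathcal D_{v,x}$ is a distribution on $[0,1]$ whose moments are rational and computable in polynomial time. Finite mixtures of point masses and Beta distributions with rational parameters are examples.

A query to $v$ returns a fresh Bernoulli$(\theta_v)$ sample. A policy makes queries adaptively and then guesses every label $\mathbf 1[\theta_v>1/2]$. It may be randomized. Its value $\mathsf{val}$ is the expected fraction of correct guesses, and $\mathrm{OPT}(Q)$ is the best value attainable with at most $Q$ queries on every run. For a vertex set $R$, let $\mathrm{OPT}^R(Q)\ge\mathrm{OPT}(Q)$ be the optimum when $X_R$ is revealed in advance.

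An instance has *margin constant* $C$ if
$$\frac1n\sum_v\Pr\big[|\theta_v-\tfrac12|\le y\big]\le Cy\qquad\text{for all }y>0.\tag{1}$$
This holds when the distributions $\mathcal D_{v,x}$ have bounded densities near $1/2$, or stay away from $1/2$. Independent uniform arms are the case $k=1$, $C=2$.

### 2.1 Scores

We replace accuracy by a quantity that the learner can measure. Fix an odd integer $M$. The *score* of a guess for arm $v$ is the probability, given $\theta_v$, that the guess equals the majority of $M$ fresh samples from $v$. The score of a run is the sum over all arms. The score of one guess is a polynomial in $\theta_v$, and $M$ queries give an unbiased estimate of it.

By Hoeffding's inequality, the score of a guess differs from the indicator that it is correct by at most $\exp(-2M(\theta_v-\frac12)^2)$. So by (1), every policy, informed or not, satisfies
$$\Big|\frac{\mathbb E[\text{score}]}{n}-\mathsf{val}\Big|\le\int_0^1 C\sqrt{\frac{\ln(1/z)}{2M}}\,dz\le\frac C{\sqrt M}.\tag{2}$$

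### 2.2 Notations

The *payoff at price $\lambda>0$* of a run is its score minus $\lambda$ times its number of queries. For a prior $P$ on the means of $N$ arms, let $W_\lambda(\sigma;P)$ be the expected payoff of a policy $\sigma$. Let
$$V_\lambda(P)=\sup_\sigma W_\lambda(\sigma;P)\in[0,N].$$
Here each policy has some finite bound on its number of queries, but there is no common budget. A *history* is a sequence of queries and answers. We write $z_+=\max(z,0)$.

## 3 The PTAS for Bounded Treewidth

**Theorem 1** *There are a computable function $f=f(\epsilon,w,k,C)$ and an algorithm with the following property. The input is an instance of length $I$ with treewidth at most $w$, $k$ states and margin constant $C$, a budget $Q\ge1$, and a possibly empty set $R$ of at most $Q/f$ vertices. In time $(2+n/Q)^f\,\mathrm{poly}(I)$, the algorithm finds a randomized policy that sees no hidden state, makes at most $Q$ queries, and has value at least*
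$$\mathrm{OPT}^R(Q)-\epsilon\ \ge\ \mathrm{OPT}(Q)-\epsilon .$$
*For $Q\ge n$ and fixed $\epsilon,w,k,C$, it uses $O(n)$ arithmetic operations and moment evaluations.*

The proof has four parts.

In Section 3.1 we cut the arms into blocks that are independent given the hidden states on a separator. In Section 3.2 we bound the payoff of a policy that knows those states.

Section 3.3 is the core. It shows that a block can be played almost optimally *without* its boundary states. We do not try to infer these states. Instead, we try out the policy recommended by each possible boundary value on a sequence of increasing budgets, and measure which recommendations pay off. This recovers a small part of the informed policy's advantage. Repeating the argument over many scales recovers nearly all of it.

In Section 3.4 we compute the block policies by linear programming, and choose a price at which they meet the hard budget.

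### 3.1 Tree Models and Blocks

**Definition 1** *A* tree model *is a hidden field with $\kappa$ states on a tree of maximum degree three, in which each node carries at most one arm. A* keyed model *is a tree model with at most two nodes designated as* terminals. *A* key *is an assignment $s$ of states to the terminals that has positive probability. We write $P_s$ for the law of the means given $s$.*

There are at most $K:=\kappa^2$ keys. Conditioning a tree model on a history of positive probability gives another tree model on the same tree. Indeed, each $\psi_v(x)$ is multiplied by the likelihood of the answers at $v$, and each $\mathcal D_{v,x}$ is replaced by its posterior.

**Lemma 2** *An instance of treewidth at most $w$ can be rewritten as a tree model with $\kappa=k^{w+1}$ and $O_w(n)$ nodes, using $O_{w,k}(n)$ operations. The state of the node carrying arm $v$ determines $X_v$.*

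**Proof.** Compute a nice tree decomposition with an empty root bag [Bodlaender, 1996; Kloks, 1994]. The state of a node is an assignment to its bag, and edge potentials enforce consistency. Multiply each original potential into one bag containing its variables. Place arm $v$ at the child of the unique node that forgets $v$. □

The next lemma uses the familiar closure under lowest common ancestors (see, e.g., Fomin et al. [2012]).

**Lemma 3** *Consider a tree model with $N$ arms, a real number $b\in[1,N]$, and a set $R$ of at most $2N/b$ nodes. In linear time one can find a set $S\supseteq R$ of at most $6N/b$ nodes such that each component left by deleting $S$ has at most $b$ arms and at most two neighbors in $S$.*

**Proof.** Root the tree at a leaf. Working upward, mark a node and detach its remaining subtree whenever that subtree has more than $b$ arms. This marks at most $N/b$ nodes. Add $R$ and close under lowest common ancestors, which at most doubles the size.

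A component has at most one neighbor above it. If it had two neighbors below it, it would contain their lowest common ancestor, which lies in $S$. □

The *blocks* are the nonempty arm sets of the components, together with the single arms on $S$. Their number $m$ satisfies
$$m\le 3|S|+1\le 20N/b.\tag{3}$$

Each block has its own keyed model. For a component, add its neighbors in $S$ as terminals with no arms and unit vertex potentials. For an arm on $S$, take its node alone and make it a terminal.

Write $U=X_S$. Given $U$, the blocks are independent, and each has the law of its keyed model at the key specified by $U$. The same holds given $U$ and a history, with each block's model conditioned on its own part of the history. In particular, *a block has at most $K$ keys, whatever its size*.

### 3.2 Policies on Independent Blocks

To *truncate* a policy at depth $d$ is to stop it before query $d+1$ and guess arbitrarily. The following lemma plays the role of query truncation in Peng et al. [2020].

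**Lemma 4** *Suppose a policy on $N\le b$ arms has expected payoff at least $-2b$ at price $\lambda$. Truncating it at depth $d\ge 3b/(\xi\lambda)$ lowers its expected payoff by at most $\xi N$.*

**Proof.** The expected number of queries is at most $3b/\lambda$. So truncation occurs with probability at most $\xi$, and it loses at most $N$. □

For independent blocks, the sum of the block values bounds the expected payoff of any policy. We also need it to bound the realized payoff, up to a small error.

**Lemma 5** *Let $N$ arms be divided into independent blocks $B$ of size at most $b$, with priors $P_B$. Put $Z=\sum_BV_\lambda(P_B)$. The realized payoff $\rho$ of any policy at price $\lambda$ satisfies*
$$\mathbb E\rho\le Z\qquad\text{and}\qquad \mathbb E(\rho-Z)_+\le2\sqrt{bN}.$$

**Proof.** We may assume that the policy is deterministic. The posterior remains a product over blocks. Let $Y_{B,t}\in[0,|B|]$ be the value $V_\lambda$ of the posterior of $B$ after $t$ queries, frozen at the stopping time $T$.

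A query changes only the term of its own block. The conditional expectation of the change lies in $[0,\lambda]$. It is at least $0$ because the answer can be ignored, and at most $\lambda$ because the answer can be bought.

Let $\Xi$ be the sum of all the changes, each centered by its conditional expectation. Then $\mathbb E\Xi=0$ and
$$\sum_BY_{B,T}-\lambda T\le Z+\Xi .$$
Each $Y_{B,t}$ is a nonnegative submartingale, so
$$\mathbb E(Y_{B,t+1}-Y_{B,t})^2\le\mathbb E\big[Y_{B,t+1}^2-Y_{B,t}^2\big].$$
Only one block changes at each step. Orthogonality of martingale increments therefore gives $\mathbb E\Xi^2\le\sum_B|B|^2\le bN$.

Given the final history, the score is a sum of independent block scores. Its mean is at most $\sum_BY_{B,T}$ and its variance is at most $bN$. Thus $\rho\le Z+\Xi+\Xi'$, where $\Xi'$ also has mean zero and variance at most $bN$. Both claims follow. □

### 3.3 The Locality Theorem

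Throughout this subsection, $1/\epsilon$ is a positive integer, $\lambda\ge\epsilon/M$, and $\lambda'=(1+\epsilon)\lambda$. Define the *regret* of a policy $\sigma$ at key $s$ to be
$$V_{\lambda'}(P_s)-W_\lambda(\sigma;P_s).$$
The benchmark knows the key, but pays a slightly higher price.

**Theorem 6 (Locality)** *There is a computable $\ell=\ell(\kappa,\epsilon,M)\ge M/\epsilon$ such that, for every $\lambda\ge\epsilon/M$, every keyed model with $N$ arms has a single policy whose regret is at most $\epsilon N+\ell\lambda$ at all keys.*

Let $\mathsf H(g,a)$ be the statement that every keyed model with $\kappa$ states, and any number $N$ of arms, has a policy with regret at most $gN+a\lambda$ at all keys. The theorem follows from a lemma that improves this statement a little at a time.

**Lemma 7** *There are computable constants $c\in(0,\epsilon)$ and $A\ge1$, depending only on $\kappa$ and $\epsilon$, such that $\mathsf H(g,a)$ implies $\mathsf H(g-c,Aa)$ whenever $\epsilon\le g\le1$ and $a\ge M/\epsilon$.*

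**Proof of Theorem 6.** A policy that makes no queries shows that $\mathsf H(1,M/\epsilon)$ holds. Apply Lemma 7 until $g<\epsilon$, and take $\ell=A^{\lceil1/c\rceil}M/\epsilon$. □

It remains to prove Lemma 7. We first describe the construction, then state one intermediate estimate.

**Parameters.** Put
$$J=\frac{16K}{\epsilon},\qquad\gamma=\frac{\epsilon}{32K},\qquad c=\frac{\epsilon^2\gamma^J}{512J},\qquad b=\frac{60a\lambda}{c},\qquad d=\Big\lceil\frac{9b}{c\lambda}\Big\rceil .$$
Note that $b\ge a\lambda\ge\max(1,\lambda)$ and $\lambda d\le10b/c$.

Assume $\mathsf H(g,a)$ and fix a keyed model with $N$ arms. If $N<Aa\lambda$, a policy with no queries has the required regret. So assume $N\ge Aa\lambda$.

Each of $b$, $\lambda$, $\lambda d$ and $\lambda M$ is at most $a\lambda$ times a constant depending only on $\kappa$ and $\epsilon$. By choosing $A=A(\kappa,\epsilon)$ large, we can therefore make each of them as small a fraction of $N$ as we need. This is the meaning of "for large $A$" below.

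Set $\eta=cN$, and define integer budgets
$$t_0=0,\qquad t_1=\lfloor\gamma^JN/\lambda\rfloor,\qquad t_i=\gamma^{1-i}t_1\quad(2\le i\le J).$$
For large $A$ we have $t_1\ge\gamma^JN/(2\lambda)$. Hence, for $1\le i\le J$,
$$\epsilon\lambda t_i\ge\frac{256J}{\epsilon}\,\eta\qquad\text{and}\qquad\lambda't_i\le2\gamma N\le gN.\tag{4}$$

**Block policies.** Apply Lemma 3 with $R$ equal to the set of terminals. Then $U$ determines the key. A *block policy* runs a separate policy of depth at most $d$ on each block. For a block policy $\sigma$, let $F(\sigma)$ be its expected payoff at price $\lambda$ given the means $\theta$, when it is run with fresh queries. Thus $F(\sigma)$ is a function of $\theta$.

For a history $h$ of positive probability, define a block policy $\sigma^h$ as follows. Condition each block's keyed model on its part of $h$, take the policy supplied by $\mathsf H(g,a)$, and truncate it at depth $d$. This uses no hidden state. Write $\sigma_0$ for the policy obtained from the empty history.

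**Measuring a block policy.** The learner can estimate $F(\sigma)$. Choose a uniformly random block $B$ and run its policy, which makes some number $q\le d$ of queries. Then choose a uniformly random arm of $B$ and query it $M$ times. Given $\theta$, the quantity
$$m\big(|B|\cdot\mathbf 1[\text{the majority equals the guess}]-\lambda q\big)$$
has mean $F(\sigma)$. By (3), its absolute value is at most $200N/c$.

Averaging $\lceil(400/c^2)^2\rceil$ independent copies for each of two block policies estimates the difference of their $F$-values. The mean absolute error is at most $\eta$, for every $\theta$. For large $A$, the queries used by $KJ$ such estimates have total price at most $\eta$.

**Trials.** For each key $s$, fix a deterministic policy $\pi_s$, defined on all histories, with
$$W_{\lambda'}(\pi_s;P_s)\ge V_{\lambda'}(P_s)-\eta .$$

**Definition 2** *For a key $s$ and a level $i\in[J]$,* trial $(s,i)$ *is the following experiment. It uses fresh queries.*

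1. *Run $\pi_s$ until it halts or has made $t_i$ queries.*
2. *If it made $t_i$ queries, with history $h$, the* candidate *is $\sigma^h$. Otherwise the candidate is the block policy that makes no queries and returns the guesses of $\pi_s$.*
3. *Compute an estimate $\hat D$ of $D=F(\text{candidate})-F(\sigma_0)$ as above. The trial* passes *if $\hat D\ge(1+\epsilon/2)\lambda t_i$.*

Now draw the true key $s^*$ from an arbitrary distribution $\nu$ on keys, and draw the remaining states and the means from the model given $s^*$. Consider a complete run of $\pi_{s^*}$, and let $\rho$ be its realized payoff at price $\lambda'$. For $i\in[J]$, let $\sigma_i$ be the candidate that this run produces at level $i$.

**Lemma 8** *For each $0\le i\le J$ there is a random variable $e_i\ge0$ with $\mathbb Ee_i\le2\eta$ and*
$$F(\sigma_i)\ge\rho-gN+\lambda't_i-e_i .$$

**Proof.** If the run halts after fewer than $t_i$ queries, then $F(\sigma_i)$ is its score, which is at least $\rho$. By (4), we can take $e_i=0$ on this event.

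Otherwise, condition on $U$ and on the history $h$ of the first $t_i$ queries. The blocks are now independent. Let $Z$ be the sum of their values $V_{\lambda'}$. The rest of the run is a fixed policy, and its realized payoff is $\rho+\lambda't_i$. By Lemma 5, for large $A$,
$$\mathbb E\big[(\rho+\lambda't_i-Z)_+\mid U,h\big]\le2\sqrt{bN}\le\eta.\tag{5}$$

Before truncation, the policy for block $B$ has regret at most $g|B|+a\lambda\le2b$ at the key specified by $U$. So Lemma 4 applies with $\xi=c/3$. Summing over blocks and using (3),
$$\mathbb E[F(\sigma^h)\mid U,h]\ge Z-gN-ma\lambda-\tfrac c3N\ge Z-gN-\tfrac23\eta .$$
Under this conditioning, $F(\sigma^h)$ is a sum of $m$ independent terms, each of absolute value at most $10b/c$. Its variance is at most $2000Nb/c^2$, which is at most $(\eta/3)^2$ for large $A$. Therefore
$$\mathbb E\big[(Z-gN-F(\sigma^h))_+\mid U,h\big]\le\eta.\tag{6}$$
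Take $e_i$ to be the sum of the positive parts in (5) and (6). □

**Proof of Lemma 7.** We first show that for every $\nu$, some policy has $\nu$-average regret at most $gN-2\eta$. Let
$$\zeta=F(\sigma_0)-\rho+gN .$$
Lemma 8 gives $\zeta\ge-e_0$. By the choice of the policies $\pi_s$, the average regret of $\sigma_0$ is at most
$$gN+\eta-\mathbb E\zeta\ \le\ gN+3\eta.\tag{7}$$
If $\mathbb E\zeta\ge3\eta$, then $\sigma_0$ is the policy we want. So assume $\mathbb E\zeta<3\eta$. Then $\mathbb E\zeta_+\le\mathbb E\zeta+\mathbb Ee_0\le5\eta$.

*Step 1: the true key passes its trials.* Couple trial $(s^*,i)$ with the start of the complete run above. Lemma 8 gives $D\ge\lambda't_i-\zeta-e_i$. The trial can therefore fail only if
$$\zeta_++e_i+|\hat D-D|>\epsilon\lambda t_i/2 .$$
The left side has mean at most $8\eta$. By Markov's inequality and (4), the trial fails with probability at most $\epsilon/(16J)$.

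Imagine that all trials $(s,i)$ are performed, independently given the states and means. By a union bound, $s^*$ passes at all $J$ levels with probability at least $1-\epsilon/16$.

*Step 2: at some level, the cheaper trials predict a pass.* Order the keys. Let $s_i$ be the first key that passes at every level below $i$, or an arbitrary fixed key if there is none.

Suppose $s^*$ passes at all levels. Then such a key always exists, and a key that fails is never selected again. Hence trial $(s_i,i)$ fails for fewer than $K$ values of $i$. This is the elementary mistake bound for a finite class [Littlestone, 1988]. Averaging over levels, we find a fixed level $i$ with
$$\Pr[\text{trial }(s_i,i)\text{ fails}]\le\frac KJ+\frac\epsilon{16}=\frac\epsilon8.\tag{8}$$
The selected key $s_i$ need not equal $s^*$.

*Step 3: an improved policy.* Perform all trials at levels below $i$, and then trial $(s_i,i)$. If that trial passes, run its candidate. Otherwise run $\sigma_0$. This policy does not use the true key.

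The runs of the policies $\pi_s$ use at most
$$t_i+K\sum_{j<i}t_j\le(1+2K\gamma)t_i=(1+\epsilon/16)t_i$$
queries. The estimates have total price at most $\eta$. The error bound for the last estimate holds conditionally on $\theta$ and on everything that precedes it. So by (8), the last trial satisfies
$$\mathbb E[D\,\mathbf 1_{\rm pass}]\ge(1-\tfrac\epsilon8)(1+\tfrac\epsilon2)\lambda t_i-\eta .$$
The expected payoff of the new policy thus exceeds that of $\sigma_0$ by at least
$$\Big[(1-\tfrac\epsilon8)(1+\tfrac\epsilon2)-1-\tfrac\epsilon{16}\Big]\lambda t_i-2\eta\ \ge\ \frac{\epsilon\lambda t_i}4-2\eta\ \ge\ 5\eta,$$
where the last step uses (4). By (7), its average regret is at most $gN-2\eta$.

*Step 4: one policy for all keys.* The regret vectors of randomized policies, indexed by keys, form a convex set. Suppose this set missed the open convex set of vectors whose coordinates are all below $gN-\eta$. A separating hyperplane would then give a distribution $\nu$ under which every policy has average regret at least $gN-\eta$. We have just ruled this out. So some policy has regret below $gN-\eta=(g-c)N$ at every key. □

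### 3.4 The Approximation Scheme

Let $1/\epsilon\ge10$ be an integer. We obtain additive error $16\epsilon$, and Theorem 1 follows by rescaling. Choose an odd $M\ge(C/\epsilon)^2$. Pass to a tree model by Lemma 2, and replace $R$ by the nodes carrying its arms. With $\ell$ from Theorem 6, now put
$$b=\frac{20\ell n}{\epsilon Q},\qquad d=\Big\lceil\frac{60\ell}{\epsilon^3}\Big\rceil,\qquad Q_0=\frac d{\epsilon^9},\qquad\lambda_j=\frac{j\epsilon n}Q\quad(1\le j\le1/\epsilon).$$
We take $f>Q_0$.

Two ranges of $Q$ are easy.

- If $Q\ge Mn$, take a majority of $M$ queries at each arm. The calculation in (2) gives value at least $1-\epsilon$.
- If $Q<Q_0$, then $R$ is empty. Maximize the expected score by backward induction over the $O((2n)^Q)$ histories, computing posteriors by the sum-product algorithm. This fits the time bound for large $f$, and by (2) it loses at most $2\epsilon$.

Assume from now on that $Q_0\le Q<Mn$. Then $1\le b\le n$, $|R|\le n/b$, and $\lambda_j\ge\epsilon/M$. Apply Lemma 3. By (3), there are $m\le\epsilon Q/\ell$ blocks.

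**Lemma 9** *For each block $B$ and each $j<1/\epsilon$, one can compute in time $(2b)^{O(d)}\mathrm{poly}(I)$, up to a factor depending on $\epsilon,w,k,C$, a policy $\sigma_B^j$ of depth at most $d$ such that every key $s$ of $B$ satisfies*
$$W_{\lambda_j}(\sigma_B^j;P_s)\ge V_{(1+\epsilon)\lambda_j}(P_s)-3\epsilon|B|-\ell\lambda_j .$$

**Proof.** We have $d\ge3b/(\epsilon\lambda_j)$ and $\ell\lambda_j\le b$. Let $V_s^d$ be the best payoff under $P_s$ at price $(1+\epsilon)\lambda_j$ among policies of depth at most $d$. Backward induction computes it. By Lemma 4, it is within $\epsilon|B|$ of $V_{(1+\epsilon)\lambda_j}(P_s)$.

Now maximize $\min_s[W_{\lambda_j}(\sigma;P_s)-V^d_s]$ over randomized policies of depth at most $d$. By Theorem 6 and Lemma 4, the maximum is at least $-2\epsilon|B|-\ell\lambda_j$. Any maximizer therefore has the required property.

This maximization is a linear program in sequence form [Koller et al., 1994]. For each history and each next action, whether a query or stopping, a variable records the product of the policy's action probabilities up to and including that action. The variables at a history sum to the variable of the action that led to it, or to $1$ at the empty history. For each history and arm, a further variable between $0$ and the stopping variable records the weight of guessing $1$.

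Each $W_{\lambda_j}(\sigma;P_s)$ is linear in these $(2b)^{O(d)}$ variables. Its coefficients are computed from moments by the sum-product algorithm. □

Let $\sigma_B^{1/\epsilon}$ make no queries. The right price may depend on $U$, because correlations can have long range. We select it from a pilot sample, in the spirit of Devanur and Hayes [2009]. The final policy is as follows.

1. Assign each block independently to pilot group $j$ with probability $\epsilon^4$, for each $j<1/\epsilon$, and otherwise to the main group.
2. Run $\sigma^j_B$ on every block of pilot group $j$. Let $\hat q_j$ be $\epsilon^{-4}$ times the number of queries this group uses. Set $\hat q_{1/\epsilon}=0$.
3. If $\hat q_1\le Q$, let $\mu$ be the point mass at index $1$. Otherwise find $j$ with $\hat q_j>Q\ge\hat q_{j+1}$, and let $\mu$ be the distribution on $\{j,j+1\}$ with $\sum_i\mu_i\hat q_i=Q$.
4. Independently for each main block, skip it with probability $3\epsilon$. Otherwise draw $i\sim\mu$ and run $\sigma_B^i$.

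The policy stops if it is about to exceed $Q$ queries, and it fills in missing guesses arbitrarily.

**Proof of Theorem 1.** Condition on $U$ throughout. Let $\Gamma^*$ be the expected score of a policy attaining $\mathrm{OPT}^R(Q)$. Since $U$ determines the states revealed to that policy, Lemma 5 applies to it and gives
$$\sum_BV_{(1+\epsilon)\lambda_j}(P_B)\ge\Gamma^*-(1+\epsilon)\lambda_jQ\ge\Gamma^*-\lambda_jQ-\epsilon n,$$
where $P_B$ is the law of block $B$ given $U$.

Let $\Gamma_j$ and $q_j$ be the expected score and the expected number of queries when $\sigma_B^j$ is run on every block. Sum Lemma 9 over blocks and use $m\ell\lambda_j\le\epsilon n$. This gives
$$\Gamma_j\ge\Gamma^*+\lambda_j(q_j-Q)-5\epsilon n.\tag{9}$$
The same sum gives $\Gamma_j-\lambda_jq_j\ge-4\epsilon n$, so $q_j\le2Q/\epsilon$. Inequality (9) also holds for $j=1/\epsilon$, since its right side is then negative.

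*The pilot.* The estimate $\hat q_j$ has mean $q_j$ and variance at most $dq_j/\epsilon^4\le2\epsilon^4Q^2$. By Chebyshev's inequality and a union bound, all estimates are within $\epsilon Q$ of their means with probability at least $1-2\epsilon$. Call the pilot *good* in that case. A good pilot uses at most $3\epsilon^2Q\le\epsilon Q$ queries.

After a good pilot,
$$\sum_i\mu_iq_i\le(1+\epsilon)Q\qquad\text{and}\qquad\sum_i\mu_i\Gamma_i\ge\Gamma^*-7\epsilon n.\tag{10}$$
The first bound is immediate. If $\hat q_1\le Q$, the second follows from (9) and $\lambda_1Q=\epsilon n$. Otherwise, replacing $q_i$ by $\hat q_i$ in (9) costs at most $\epsilon n$, and
$$\sum_i\mu_i\lambda_i(\hat q_i-Q)=(\lambda_{j+1}-\lambda_j)\,\mu_{j+1}(\hat q_{j+1}-Q)\ge-\epsilon n .$$

*The main phase.* Imagine that step 4 is run without a budget, on the main blocks and also on fresh copies of the pilot blocks, drawn independently given $U$. Given the assignment and the pilot data, all these blocks are independent with laws $P_B$.

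After a good pilot, (10) shows that this imagined run has expected score at least $\Gamma^*-10\epsilon n$. Its number of queries has mean at most $(1-2\epsilon)Q$ and variance at most $dQ$. So it uses more than $(1-\epsilon)Q$ queries with probability at most $d/(\epsilon^2Q)\le\epsilon$.

In expectation, the real policy loses at most a further $2\epsilon n$ from a bad pilot, $\epsilon n$ from running out of budget, and $\epsilon^3n$ from the arms in pilot blocks. Its expected score is therefore at least $\Gamma^*-14\epsilon n$. Averaging over $U$ and applying (2) to both policies gives value at least $\mathrm{OPT}^R(Q)-16\epsilon$.

*Running time.* The depth $d$ is a constant and $b$ is a constant times $n/Q$, so Lemma 9 gives the stated bound. When $Q\ge n$, all the linear programs have constant size, and the sum-product computations visit each node a constant number of times. □

## 4 Hardness for Planar Priors

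**Theorem 10** *For every $\delta>0$ there is a constant $C$ for which the following holds, unless $\mathsf{NP}=\mathsf{RP}$. No randomized polynomial-time algorithm achieves value $1/2+\delta$ on all planar instances with $k=4$, margin constant $C$, $Q=n$ and $\mathrm{OPT}(Q)\ge1-\delta$.*

A minor-closed class of unbounded treewidth contains every planar graph [Robertson and Seymour, 1986]. Theorems 1 and 10 therefore give the classification.

**Corollary 11** *Assume $\mathsf{NP}\ne\mathsf{RP}$, and let $\mathcal G$ be a minor-closed class of graphs. The problem on $\mathcal G$ has a randomized additive PTAS for all fixed $k$ and $C$ if and only if $\mathcal G$ has bounded treewidth. The same holds if the budget is restricted to $Q\ge n$.*

### 4.1 A Tree of Pointers

The construction is a noisy form of pointer chasing, in which the number of keys grows slowly with the scale. Fix a sufficiently small rational $\delta$. Put $\beta_j=\delta/(2(j+1)^2)$, so that $\sum_{j\ge0}\beta_j\le\delta$. Let $K_0=2$. For $j\ge1$, let $K_j$ be the least power of two that is at least $\beta_j^{-6}$, and let $p_j=2\log_2K_{j-1}$.

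Take a complete binary tree of height $h$. A node at height $j$ has a key in $[K_j]$.

- An internal node at height $j$ owns a table with $K_j$ rows, each made of $p_j$ independent uniform bits. The row indexed by the node's key contains the keys of its two children.
- Each table bit at height $j$ is an arm with mean $\frac12\pm\Delta_j$, the sign being given by the bit.
- A leaf owns $L$ arms with common mean $\frac12\pm\Delta_0$, the sign being given by its key.

Here $L$ is a large constant depending on $\delta$. Put $\Lambda_j=2L2^j/\beta_j$. For $j\ge1$, put $T_j=\lfloor\beta_jL2^j/p_j\rfloor$, and choose a power of two $\Delta_j$ with
$$p_j/\beta_j\le\Delta_j^2T_j\le4p_j/\beta_j .$$
For large $L$ we have $\Delta_j^2\le8p_j^2/(\beta_j^2L2^j)\le1/16$ for all $j\ge1$. Since $p_j=O(\log(1/\beta_j))$ and $\delta$ is small,
$$8\Delta_j^2\Lambda_j/K_j\le128p_j^2\beta_j^3\le\beta_j^2.\tag{11}$$
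Finally, choose a rational $\Delta_0\in(0,1/4]$ with $8\Delta_0^2\Lambda_0\le\beta_0^2$.

**A planar field.** Implement each table lookup by a Boolean circuit of fan-in two and size $\mathrm{poly}(K_j)$. Draw each circuit in its own disc, and join the discs by parallel wires along a planar drawing of the tree. At each crossing, insert a vertex that passes both bits on. At a leaf, copy the key along a path of $L$ vertices.

The state of a source is its bit, and the state of any other vertex is its one or two input bits. Edge potentials require each recorded input to equal the output of the sender. Every assignment to the sources extends in exactly one way. We obtain a planar field with four states. All vertices other than table bits and leaf arms are arms of mean $0$.

The number of arms other than leaf arms is $\sum_j2^{h-j}\mathrm{poly}(K_j)=O_\delta(2^h)$, independently of $L$. We allow another $2^h$ vertices of mean $0$ for a circuit that produces the root key. For large $L$,
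$$L2^h\le n\le(1+\delta)L2^h .$$

The tables at height $j$ hold at most a fraction $K_jp_j/(L2^j)$ of the arms, and $\Delta_j\ge(L2^j)^{-1/2}$. Using $\mathbf 1[\Delta\le y]\le y/\Delta$, we see that (1) holds with
$$C=2+\frac1{\Delta_0}+\sum_{j\ge1}\frac{K_jp_j}{\sqrt{L2^j}}<\infty .$$
This constant does not depend on $h$.

**Lemma 12** *Let $Q=n$. A policy that knows the root key can achieve value $1-2\delta$. If the root key is uniform and unknown, every policy has value at most $1/2+3\delta$.*

**Proof.** Given the root key, descend the tree. At each node of height $j\ge1$, read the row indicated by the current estimate of its key, taking a majority of $T_j$ queries per bit. This uses $\sum_j2^{h-j}p_jT_j\le\delta L2^h\le Q$ queries. By Chebyshev's inequality, a row is misread with probability at most $p_j/(4T_j\Delta_j^2)\le\beta_j$. So each leaf key is recovered with probability at least $1-\delta$. The first claim follows.

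For the second claim, call a node of height $j$ *overloaded* if its own arms receive more than $\Lambda_j$ queries. Since $Q\le2L2^h$, at most a fraction $\beta_j$ of the nodes at height $j$ are overloaded in any run. Hence at most a fraction $\delta$ of the leaves have an overloaded node on their path to the root.

Fix an arm of a leaf $v_0$, and let $v_0,\dots,v_h$ be the path to the root. Stop the policy just before it would overload a node of this path. We show that the stopped policy labels the arm correctly with probability at most $1/2+\delta$.

Define *world $j$* by giving the children of $v_{j+1},\dots,v_h$ fresh uniform keys instead of reading them from the tables. World $h$ is the real one.

To compare worlds $j$ and $j-1$, sample all tables, the key $s$ of $v_j$, and all the fresh keys of world $j-1$ independently. World $j$ is obtained by overwriting row $s$ of the table of $v_j$ with the keys of its children. This changes no other mean. In particular, it does not change the label of our arm.

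In world $j-1$, the key $s$ is independent of the history. So row $s$ receives at most $\Lambda_j/K_j$ queries in expectation. The Kullback–Leibler divergence between Bernoulli$(\frac12+\Delta)$ and Bernoulli$(\frac12-\Delta)$ is at most $16\Delta^2$ for $\Delta\le1/4$. By the chain rule, the divergence of world $j-1$ relative to world $j$, for the joint law of the sampled variables and the run, is at most $16\Delta_j^2\Lambda_j/K_j$. Pinsker's inequality and (11) bound the total variation distance by $\beta_j$.

In world $0$, the key of $v_0$ is uniform and affects only the arms of $v_0$. These receive at most $\Lambda_0$ queries, so the same two inequalities bound the success probability by $1/2+\beta_0$. Summing over the worlds gives $1/2+\delta$.

Removing the stopping rule adds at most $\delta$ on average over leaves. The arms other than leaf arms add at most $\delta$ more. □

The root key has only $O(\log\log n)$ bits, yet it is worth almost half of the accuracy. So the comparison with $\mathrm{OPT}^R$ in Theorem 1 fails on planar graphs even with unlimited computation.

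### 4.2 The Reduction

**Proof of Theorem 10.** Suppose an efficient algorithm achieves value $1/2+4\delta$ whenever $\mathrm{OPT}(Q)\ge1-2\delta$. We use it to find the satisfying assignment $z^*$ of any formula $\varphi$ that has exactly one. By Valiant and Vazirani [1986], a randomized polynomial-time algorithm for that task implies $\mathsf{NP}=\mathsf{RP}$. Rescaling $\delta$ then gives the theorem.

Suppose we are given distinct strings $y_1,\dots,y_{K_h}$ of equal length. We show how to find one that is not a prefix of $z^*$. Build a circuit with input $z$ that computes $\varphi(z)$ and a root key. The key is $i$ if $z$ begins with $y_i$, and is $1$ if $z$ begins with none of the strings. Since $K_h=\mathrm{poly}(h)$, we can fix $h=O(\log|\varphi|)$ in advance so that the planarized circuit has at most $2^h$ vertices.

Attach this circuit to the root, and force $\varphi(z)=1$ by a vertex potential. The resulting instance has polynomial size. Its root key is a constant $s^*$, so $\mathrm{OPT}(n)\ge1-2\delta$ by Lemma 12.

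All arms of the new circuit have mean $0$. We can therefore run the algorithm on this instance, with its time and query limits enforced, while simulating the answers under any root key $s$. This does not require $z^*$. Let $\alpha(s)$ be the resulting expected accuracy. By assumption, $\alpha(s^*)\ge1/2+4\delta$. By Lemma 12, the average of $\alpha(s)$ over all $s$ is at most $1/2+3\delta$.

Estimate every $\alpha(s)$ to within $\delta/3$ by repeated simulation, with exponentially small failure probability. The index $i$ with the smallest estimate differs from $s^*$. Hence $y_i$ is not a prefix of $z^*$.

We finish with the prefix search used for membership comparable sets [Ogihara, 1995]. Keep a list containing a prefix of $z^*$, starting from the empty string. Extend all entries by one bit in both ways, and use the procedure above to discard entries until fewer than $K_h$ remain. Repeat until the entries are full assignments, and test each of them. This makes polynomially many calls and finds $z^*$ with high probability. □

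## 5 Conclusion and Future Work

Under the margin condition, partitioning extends from independent arms to hidden finite-state fields of bounded treewidth. The separator states need not be learned, because the advice they would give can be tested directly. Among minor-closed classes, bounded treewidth is the exact limit of approximability unless $\mathsf{NP}=\mathsf{RP}$.

Several questions remain. Our bound on $f$ is doubly exponential in a polynomial of $k^{w+1}/\epsilon$, and it would be useful to know how large the blocks really need to be. We use the margin condition to make labels checkable, and we do not know whether a PTAS exists on trees without it. Finally, the mistake bound in Lemma 7 needs finitely many keys. Replacing it by a covering argument might extend the locality theorem to continuous states, such as Gaussian Markov priors.
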